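# A Short Convergence Proof for Semi-Decentralized Federated Edge Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated edge learning (SD-FEEL) combines local stochastic gradient steps, averaging within edge clusters, and model exchanges among edge servers. Sun, Shao, Mao, Wang, and Zhang proved that it converges for smooth non-convex losses on non-IID data. In this paper, we give a short and self-contained proof of their main theorem, with the same hypotheses and constants. The deviation among the local models is controlled by one induction. Each local update adds at most a fixed amount to it, and each inter-cluster aggregation shrinks it by a fixed factor, so it stays below a periodic sawtooth. The argument needs no expansion over past gradients and no Lyapunov function for the deviation. It also bounds the deviation at every iteration and holds under weaker conditions on the learning rate.

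## I. Introduction

Federated learning [3] trains a shared model while the data remain on the client nodes. At the network edge, one server reaches only a few clients. SD-FEEL [1], [2] therefore uses several servers, each of which averages the models of its own clients and occasionally mixes the result with those of its neighbors.

The main guarantee for this algorithm is [1, Theorem 1], which bounds the average squared gradient norm in terms of the aggregation periods, the server topology, the gradient noise, and the data heterogeneity. Almost all the work in its proof goes into bounding the deviation of the local models from their mean. This is difficult because the deviation is guaranteed to contract only once per period, and in general it never returns to zero. In this work, we show that a direct induction suffices.

### A. Related Works

One approach expands the deviation into all past gradients, multiplied by products of mixing matrices. Wang and Joshi [4] and Castiglia *et al.* [5] used it for IID data, and Li *et al.* [6] used it for non-IID data with general communication schedules. The proof in [1], whose details are in [2, Appendix C], is of this type. It groups the past gradients by aggregation period, separates the noise from the drift, and estimates the resulting nested sums.

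A second approach derives a recursion for the deviation and then solves it. This is short when every aggregation resets the deviation to zero [7], [8]. For incomplete averaging, Koloskova *et al.* [9] used a recursion that reaches back over a window of iterations, followed by a summation lemma. Qin *et al.* [10] bounded the deviation by sums of products of contraction factors, for strongly convex losses on IID data.

Recent works construct weights from the future mixing matrices. Zhang *et al.* [11] used scalar quantities that accumulate future contraction factors. For gradient tracking, Alghunaim [12] obtained a one-step analysis from a time-varying quadratic Lyapunov norm defined by a matrix series. Several of these analyses cover more general networks than ours, but to our knowledge only [1], [2] state the bound considered here. Table I summarizes the techniques.

**Table I: Techniques for bounding the deviation under incomplete averaging**

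| Analysis | Auxiliary object | Remaining work |
|---|---|---|
| [1], [2], [4]–[6] | Expansion over past gradients | Estimate nested sums |
| [9] | Recursion over a window | Solve the recursion |
| [10], [11] | Sums of products of contraction factors | Estimate these sums |
| [12] | Matrix-valued Lyapunov norm | Prove norm equivalence and decrease |
| This paper | An explicit sawtooth | Check one induction step |

### B. Main Contributions

- We prove [1, Theorem 1] at full strength. The new step is Lemma 2, which replaces the deviation analysis by an induction with a sawtooth hypothesis.
- The same argument bounds the deviation at each iteration, allows any number of iterations, and relaxes the conditions on the learning rate (Corollary 1).

The other ingredients are standard, and we prove them for completeness. Lemma 1 is the usual contraction property of gossip averaging in weighted form (cf. [5]). Lemma 3 is the usual descent inequality (cf. [4], [13]). Applying Young's inequality with a parameter comparable to the mixing time is familiar from [7]–[9]. The sawtooth itself is the periodic limit of the sums of products that appear in [6], [10], although we never need those sums.

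### C. Organizations

Section II describes the system and the algorithm. Section III proves and discusses the theorem, and Section IV concludes. Reference [1] also has a second theorem, on a different, asynchronous algorithm. We do not reprove it, and the Appendix shows that it fails as printed.

### D. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for an all-ones column vector. Given positive weights $\mathbf m=[m_i]$ that sum to one, the weighted variance of the columns $\mathbf x_i$ of a matrix $\mathbf X$ is

$$
\operatorname{Var}(\mathbf X)\triangleq\sum_i m_i\|\mathbf x_i-\mathbf X\mathbf m\|^2=\min_{\mathbf c}\sum_i m_i\|\mathbf x_i-\mathbf c\|^2. \tag{1}
$$

## II. System Model

### A. Semi-Decentralized FEEL System

We use the model of [1]. There are $C$ client nodes, partitioned into nonempty clusters $\mathcal C_1,\dots,\mathcal C_D$. Each cluster has one edge server, and the servers form a connected graph with Laplacian $\mathbf L$.

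Client $i$ holds a fraction $m_i>0$ of the data and has local loss $F_i:\mathbb R^M\to\mathbb R$. The objective is $F\triangleq\sum_i m_iF_i$, with minimum value $F^*$. Cluster $d$ has weight $\tilde m_d\triangleq\sum_{i\in\mathcal C_d}m_i$, and we set $\tilde{\mathbf m}\triangleq[\tilde m_d]$ and $\mathbf\Omega\triangleq\operatorname{diag}(\tilde{\mathbf m})$.

The matrix $\mathbf L\mathbf\Omega^{-1}$ is similar to the positive semidefinite matrix $\mathbf\Omega^{-1/2}\mathbf L\mathbf\Omega^{-1/2}$. Since the graph is connected, its eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_{D-1}>\lambda_D=0$. The servers use the mixing matrix

$$
\mathbf P\triangleq\mathbf I-\frac{2}{\lambda_1+\lambda_{D-1}}\mathbf L\mathbf\Omega^{-1}. \tag{2}
$$

Thus $\mathbf P$ has a simple eigenvalue $1$, and its other eigenvalues lie in $[-\zeta,\zeta]$, where $\zeta=\frac{\lambda_1-\lambda_{D-1}}{\lambda_1+\lambda_{D-1}}\in[0,1)$ is its second largest eigenvalue. For $D=1$, take $\mathbf P=1$ and $\zeta=0$.

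### B. Training Algorithm

All clients start from the same model. Given positive integers $\tau_1,\tau_2,\alpha$, iteration $k=1,2,\dots$ has up to three steps.

*1) Local Model Update:* Client $i$ computes a mini-batch gradient $\mathbf g_k^{(i)}$ at its current model $\mathbf w_k^{(i)}$ and subtracts $\eta\,\mathbf g_k^{(i)}$, where $\eta>0$ is the learning rate.

*2) Intra-cluster Model Aggregation:* If $\tau_1\mid k$, server $d$ averages the models of its clients with weights $m_i/\tilde m_d$.

*3) Inter-cluster Model Aggregation:* If $\tau_1\tau_2\mid k$, the servers then mix their models $\alpha$ times using $\mathbf P$.

After aggregating, each server returns its model to its clients. Throughout, we abbreviate

$$
\tau\triangleq\tau_1\tau_2,\qquad z\triangleq\zeta^\alpha .
$$

Let $\mathbf W_k$ and $\mathbf G_k$ have columns $\mathbf w_k^{(i)}$ and $\mathbf g_k^{(i)}$. Define $\mathbf V\in\mathbb R^{C\times D}$ and $\mathbf B\in\mathbb R^{D\times C}$ by $v^{i,d}=m_i/\tilde m_d$ and $b^{d,i}=1$ for $i\in\mathcal C_d$, with all other entries zero. In matrix form, the algorithm is

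$$
\mathbf W_{k+1}=(\mathbf W_k-\eta\mathbf G_k)\mathbf T_k,\qquad
\mathbf T_k=\begin{cases}\mathbf V\mathbf P^\alpha\mathbf B,&\tau\mid k,\\ \mathbf V\mathbf B,&\tau_1\mid k,\ \tau\nmid k,\\ \mathbf I,&\text{otherwise.}\end{cases} \tag{3}
$$

## III. Theoretical Analysis

### A. Convergence Analysis

The hypotheses are those of [1].

**Assumption 1.** For all $i$, $k$, and $\mathbf w,\mathbf w'\in\mathbb R^M$:

- **(Smoothness)** $\|\nabla F_i(\mathbf w)-\nabla F_i(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.
- **(Gradient noise)** Given the past, $\mathbf g_k^{(i)}-\nabla F_i(\mathbf w_k^{(i)})$ has mean zero and mean squared norm at most $\sigma^2$.
- **(Data heterogeneity)** $\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|\le\kappa$.

As is implicit in [1], the clients sample their mini-batches independently. All expectations below are finite, because the gradients grow at most linearly and the noise has bounded variance.

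Define the global model and the deviation by

$$
\mathbf u_k\triangleq\mathbf W_k\mathbf m,\qquad e_k\triangleq\mathbb E[\operatorname{Var}(\mathbf W_k)].
$$

The common initialization gives $e_1=0$. We first record what aggregation does to the mean and the variance.

**Lemma 1.** *Let $\rho_k\triangleq z^2$ if $\tau\mid k$, and $\rho_k\triangleq1$ otherwise. Then $\mathbf T_k\mathbf m=\mathbf m$, and $\operatorname{Var}(\mathbf X\mathbf T_k)\le\rho_k\operatorname{Var}(\mathbf X)$ for all $\mathbf X\in\mathbb R^{M\times C}$.*

*Proof.* The first claim follows from $\mathbf B\mathbf m=\tilde{\mathbf m}$, $\mathbf P\tilde{\mathbf m}=\tilde{\mathbf m}$, and $\mathbf V\tilde{\mathbf m}=\mathbf m$.

Every column of $\mathbf V$, $\mathbf P$, and $\mathbf B$ sums to one, so we may subtract the mean from the columns of $\mathbf X$ and assume $\mathbf X\mathbf m=\mathbf 0$. The cluster averages $\mathbf Y\triangleq\mathbf X\mathbf V$ then satisfy $\mathbf Y\tilde{\mathbf m}=\mathbf 0$. Jensen's inequality within each cluster gives

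$$
\operatorname{Var}(\mathbf Y\mathbf B)=\|\mathbf Y\mathbf\Omega^{1/2}\|_F^2\le\operatorname{Var}(\mathbf X).
$$

By (2), the matrix $\mathbf S\triangleq\mathbf\Omega^{-1/2}\mathbf P\mathbf\Omega^{1/2}$ is symmetric and fixes $\mathbf\Omega^{1/2}\mathbf 1$, so it has norm at most $\zeta$ on the orthogonal complement of this vector. The rows of $\mathbf Y\mathbf\Omega^{1/2}$ lie in that complement. Hence

$$
\operatorname{Var}(\mathbf Y\mathbf P^\alpha\mathbf B)=\|\mathbf Y\mathbf\Omega^{1/2}\mathbf S^\alpha\|_F^2\le z^2\operatorname{Var}(\mathbf X).\qquad\blacksquare
$$

We will compare $e_k$ with a periodic sequence that gains one unit at each local update and is multiplied by $z^2$ at each inter-cluster aggregation. Define

$$
R\triangleq\frac{\tau}{1-z^2},\qquad a_k\triangleq R-\tau+\big((k-1)\bmod\tau\big).
$$

In each period, this sawtooth climbs in unit steps from $R-\tau$ to $R-1$. Since $z^2R=R-\tau$, we have

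$$
0\le a_k\le R-1,\qquad a_{k+1}=\rho_k(a_k+1). \tag{4}
$$

**Lemma 2.** *Under Assumption 1, if $8\eta^2L^2R(R-1)<1$, then for every $k\ge1$,*

$$
e_k\le\delta\,a_k,\qquad\text{where}\quad\delta\triangleq\frac{2\eta^2(\sigma^2+4R\kappa^2)}{1-8\eta^2L^2R(R-1)}. \tag{5}
$$

*Proof.* The claim holds for $k=1$. Suppose it holds for $k$, so that $e_k\le(R-1)\delta$. Put $\mathbf x_i\triangleq\mathbf w_k^{(i)}-\mathbf u_k$ and $\mathbf h_i\triangleq\nabla F_i(\mathbf w_k^{(i)})-\nabla F(\mathbf u_k)$. Adding and subtracting $\nabla F_i(\mathbf u_k)$ shows that $\|\mathbf h_i\|^2\le2L^2\|\mathbf x_i\|^2+2\kappa^2$. Therefore,

$$
\begin{aligned}
\mathbb E[\operatorname{Var}(\mathbf W_k-\eta\mathbf G_k)]
&\overset{(a)}{\le}\sum_i m_i\,\mathbb E\|\mathbf x_i-\eta\mathbf h_i\|^2+\eta^2\sigma^2\\
&\overset{(b)}{\le}e_k+\frac{e_k}{2R-1}+4\eta^2R\,(L^2e_k+\kappa^2)+\eta^2\sigma^2\\
&\overset{(c)}{\le}e_k+\frac\delta2+4\eta^2L^2R(R-1)\,\delta+\eta^2(\sigma^2+4R\kappa^2)\\
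&=e_k+\delta .
\end{aligned}
$$

In (a), we take $\mathbf c=\mathbf u_k-\eta\nabla F(\mathbf u_k)$ in (1) and split off the noise, which has conditional mean zero. Step (b) is Young's inequality $\|\mathbf x-\mathbf y\|^2\le(1+\frac1s)\|\mathbf x\|^2+(1+s)\|\mathbf y\|^2$ with $s=2R-1\ge1$. Step (c) uses $e_k\le(R-1)\delta$, and the last equality is the definition of $\delta$.

Lemma 1 and (4) now give $e_{k+1}\le\rho_k(e_k+\delta)\le\delta\rho_k(a_k+1)=\delta a_{k+1}$. $\blacksquare$

Next, we bound the change of the loss in one iteration. Let $\Phi_0\triangleq\sum_i m_i^2\sigma^2$.

**Lemma 3.** *Under Assumption 1, if $\eta L\le1$, then*

$$
\mathbb E\|\nabla F(\mathbf u_k)\|^2\le\frac2\eta\,\mathbb E\big[F(\mathbf u_k)-F(\mathbf u_{k+1})\big]+\eta L\Phi_0+L^2e_k. \tag{6}
$$

*Proof.* By Lemma 1, $\mathbf u_{k+1}=\mathbf u_k-\eta\mathbf G_k\mathbf m$. Given the past, $\mathbf G_k\mathbf m$ has mean $\mathbf d\triangleq\sum_i m_i\nabla F_i(\mathbf w_k^{(i)})$ and, by independence, variance at most $\Phi_0$. Write $\mathbb E_k$ for this conditional expectation. Since $F$ is $L$-smooth and $\eta L\le1$,

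$$
\begin{aligned}
\mathbb E_k[F(\mathbf u_{k+1})]-F(\mathbf u_k)
&\le-\eta\langle\nabla F(\mathbf u_k),\mathbf d\rangle+\frac\eta2\|\mathbf d\|^2+\frac{\eta^2L}2\Phi_0\\
&=-\frac\eta2\|\nabla F(\mathbf u_k)\|^2+\frac\eta2\|\mathbf d-\nabla F(\mathbf u_k)\|^2+\frac{\eta^2L}2\Phi_0 .
\end{aligned}
$$

Jensen's inequality and smoothness give $\|\mathbf d-\nabla F(\mathbf u_k)\|^2\le L^2\operatorname{Var}(\mathbf W_k)$. Taking expectations and rearranging yields (6). $\blacksquare$

We can now prove the theorem. In our abbreviations, the constants of [1] are

$$
\Lambda\triangleq\frac{z^2}{1-z^2}+\frac{2z}{1-z}+\frac{z^2}{(1-z)^2},\qquad
V_3\triangleq\tau\Big(\tau\Lambda+\frac{\tau-1}2\cdot\frac{2-z}{1-z}\Big),
$$

$$
V_1\triangleq\frac{A}{1-16\eta^2L^2V_3},\qquad V_2\triangleq\frac{V_3}{1-16\eta^2L^2V_3},\qquad\text{with}\quad A\triangleq\frac{\tau z^2}{1-z^2}+\frac{\tau-1}2 .
$$

**Theorem 1** (Sun *et al.* [1, Theorem 1]). *Under Assumption 1, suppose that*

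$$
1-\eta L-8\eta^2L^2V_2\ge0,\qquad 1-16\eta^2L^2V_3>0. \tag{7}
$$

*Let $\Delta\triangleq F(\mathbf u_1)-F^*$. Then for every $K\ge1$,*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\mathbf u_k)\|^2\le\frac{2\Delta}{\eta K}+\eta L\Phi_0+\eta^2L^2\big(2V_1\sigma^2+8V_2\kappa^2\big). \tag{8}
$$

*Proof.* We first compare the constants. Put $p\triangleq\frac z{1-z}$ and $q\triangleq\frac{z^2}{1-z^2}$. Then $R=\tau(1+q)$ and $q=\frac{z}{1+z}\,p\le\frac p2$, so

$$
\begin{aligned}
R(R-1)&=\tau\big[\tau(q+q^2)+(\tau-1)(1+q)\big]\\
&\le\tau\big[\tau(q+2p+p^2)+(\tau-1)(1+\tfrac p2)\big]=V_3 .
\end{aligned} \tag{9}
$$

Hence (7) implies the hypotheses of Lemmas 2 and 3.

The sequence $(k-1)\bmod\tau$ has mean $\frac{\tau-1}2$ over a full period and a smaller mean over an unfinished one. Thus $\frac1K\sum_{k=1}^Ka_k\le R-\tau+\frac{\tau-1}2=A$. Averaging (6) over $k$ and applying Lemma 2 gives

$$
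\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\mathbf u_k)\|^2\le\frac{2\Delta}{\eta K}+\eta L\Phi_0+\eta^2L^2\,\frac{2A\sigma^2+8AR\kappa^2}{1-8\eta^2L^2R(R-1)}. \tag{10}
$$

Since $A\le R-1$, (9) shows that $AR\le V_3$. It also shows that the last denominator is at least $1-16\eta^2L^2V_3$. This proves (8). $\blacksquare$

### B. Discussions

The derivation of (10) used only the hypotheses of Lemmas 2 and 3, so it proves slightly more than Theorem 1.

**Corollary 1. (Sharper bound and convergence rate)** Under Assumption 1, (10) holds whenever $\eta L\le1$ and $8\eta^2L^2R(R-1)<1$. In particular, if $K\ge16R(R-1)$ and $\eta=\frac1{L\sqrt K}$, then

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\mathbf u_k)\|^2\le\frac{2L\Delta+\Phi_0}{\sqrt K}+\frac{4A(\sigma^2+4R\kappa^2)}K .
$$

**Remark 1. (Role of the sawtooth)** The peak $R-1$ of the sawtooth is used to bound the increment in one iteration. Its mean $A$, which is exactly the numerator of $V_1$, is what multiplies $\delta$ in the final bound. Replacing the sawtooth by its peak would lose up to a factor of two in the noise term. Because the induction looks at one iteration at a time, correlations between gradients from different iterations never arise.

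**Remark 2. (Indexing)** We let $\mathbf W_k$ denote the models at the start of iteration $k$, as in the matrix recursion of [1]. The pseudocode of [1] labels the initial model by $0$ and assumes $\tau\mid K$. In that case, $a_k$ has mean exactly $A$ over any $K$ consecutive indices. Hence (8) also holds for the shifted range of iterates, with $\Delta$ equal to the expected optimality gap at the first of them.

## IV. Conclusions

We proved the main convergence theorem for SD-FEEL by showing inductively that the deviation among the local models stays below a periodic sawtooth. Together with the standard contraction and descent inequalities, this gives the original bound and a slightly sharper one. Our argument uses the server graph only through $\zeta$. It would be interesting to see whether a similar induction captures the dependence on the full spectrum, which was recently obtained for decentralized SGD in [14].

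## Appendix

This appendix is not used above. It shows that the asynchronous bound in [1, Theorem 2] fails as printed, and it uses the notation of [1, Section IV].

Take two clusters with one client each, equal weights, and losses $F_1(w)=\frac12(w-1)^2$ and $F_2(w)=\frac12(w+1)^2$. With exact gradients, Assumption 1 holds for $L=\kappa=1$ and $\sigma=\eta$. Let the clusters finish alternately, after $\theta_1=1$ and $\theta_2=2$ local steps. Choose the staleness function $\psi\equiv1$, so that each mixing step is an exact average. Starting from $\bar y_{-1}=\bar y_0=0$, the averaged server model satisfies

$$
\bar y_{t+1}-\bar y_t=\begin{cases}\frac\eta2(1-\bar y_{t-1}),&t\text{ even},\\[2pt] -\frac{2\eta-\eta^2}2(1+\bar y_{t-1}),&t\text{ odd}.\end{cases} \tag{11}
$$

Here the coefficients $\rho_{s,t-1}$ of [1] vanish and the iteration gaps are bounded. The hypotheses of [1, Theorem 2] therefore hold for small $\eta$, and its constant $U_1$ tends to $1$ as $\eta\to0$. Since $F(w)=\frac12(w^2+1)$, that theorem asserts

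$$
\frac1T\sum_{t=0}^{T-1}\bar y_t^2+\frac{\bar y_T^2}{\eta U_1T}=\mathcal O(\eta^2),\qquad\text{uniformly in }T. \tag{12}
$$

By the Cauchy–Schwarz inequality, (12) implies $\sum_{t<T}|\bar y_t|=\mathcal O(\eta T)$. Summing (11) for even $T$ then gives $\bar y_T=-\eta T/4+\mathcal O(\eta^2T)$. For small $\eta$, the second term of (12) is thus at least $\eta T/32$, a contradiction. The cause is that the faster cluster receives twice the weight of the slower one, which is the objective inconsistency described in [15].
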